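\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\proofstep}[2]{\par\smallskip\noindent\textbf{Step #1: #2.}\enspace\ignorespaces}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\cost}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\rate}[1]{\bigl\langle\textstyle\sum #1\bigr\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Computational Limit of Regret for Age-of-Information Scheduling over Source-Specific Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler serves one of $M$ sources in each of $T$ slots and minimizes their total Age of Information (AoI). Each source has its own channel, with a drifting success probability in $[p,P]$. Wang, Zhang, Cheng, and Zhao obtained sublinear regret against the finite-horizon oracle by planning over an exponentially large state space, and left scalable algorithms open. We prove that no scalable scheduler has such a guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every fixed $0<p<P<1$, a polynomial-time scheduler cannot even guarantee regret $M^{1/40}T+\mathrm{poly}(M)T^{1-\delta}$. When $P$ is part of the input, we determine the exact exponent: a linear term $O(MT)$ is attainable, and $M^{1-\epsilon}T$ is not, for any $\epsilon>0$. Both lower bounds hold with equal weights and with constant rates that are revealed to the scheduler. Thus the optimal average AoI of the basic unreliable broadcast network is strongly NP-hard to compute. It can be approximated within a factor $1+O(1/M)$, while a factor $1+M^{-1-\epsilon}$ is NP-hard. The proofs rest on two expansions of the optimal cost that account for all adaptive policies.
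\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{receiver} that monitors many sensors over a shared medium must decide which sensor to hear next. The quality of these decisions is commonly measured by AoI, which records how old the receiver's latest update from each sensor is~\cite{kaul}. In the basic model, one sensor transmits per slot and each sensor has its own success probability~\cite{kadota}.

Wang, Zhang, Cheng, and Zhao~\cite{wang} call this the coupled multi-source model. They let the probabilities be unknown and drift with total variation at most $V_T$, and they compare the scheduler with the exact finite-horizon oracle. Their scheduler has regret $\widetilde O(V_T^{1/3}T^{2/3})$ for fixed $M$. Both its planning time and the coefficient in its regret bound grow at least exponentially in $M$. They close by asking for scalable algorithms.

We show that the running time and the coefficient cannot both be polynomial, and we quantify the loss that a scalable scheduler must accept. Table~\ref{tab} summarizes the results.

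The model seems to leave little room for hardness. All weights are equal, all packets take one slot, and the rates lie in a fixed interval that may be very short. Inter-delivery times are of order $M$, and random failures perturb them by about $\sqrt M$ slots. This destroys any encoding based on exact slot positions. A policy may also react to every failure, so a reduction must evaluate a stochastic control problem very precisely.

We find two combinatorial effects that survive the noise. First, many identical sources served in turn act as a clock. A few slower sources inserted among them interact through their phases, on the scale of whole rounds. Second, poor channels both create timing noise and absorb it cheaply, so it pays to group their transmissions. The first effect encodes number partitioning and the second encodes satisfiability.

\begin{table}[h]
\centering
\caption{Linear regret term of scalable schedulers. The last column assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.}
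\label{tab}
\begin{tabular}{|l|l|l|}\hline
\textbf{Service rates} & \textbf{Attainable} & \textbf{Not attainable}\\\hline
All equal & $0$, by Max-Age~\cite{kadota} & \\\hline
In any fixed $[p,P]$ with $p<P<1$ & $O(MT)$, Theorem~\ref{th:upper} & $M^{1/40}T$, Theorem~\ref{th:fixed}\\\hline
In $[p,P]$, with $p$ fixed and $P<1$ an input & $O(MT)$, Theorem~\ref{th:upper} & $M^{1-\epsilon}T$, Theorem~\ref{th:sharp}\\\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\textit{AoI scheduling under known parameters.}
Kadota et al.~\cite{kadota} proved a closed-form lower bound, the optimality of Max-Age for identical sources, and approximation guarantees for several simple policies. Asymptotic optimality in large networks with finitely many source classes is studied in~\cite{maatouk,jiang}, and a mean--variance approximation of AoI is developed in~\cite{guo}. These works do not determine the complexity of the exact optimum.

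\textit{Learning-based scheduling.}
When channel rates do not depend on the source, learning can be separated from source scheduling~\cite{atay,wang}. For drifting restless bandits, Shisher et al.~\cite{shisher} obtain an efficient index policy by measuring regret in a Lagrangian relaxation. Our results show that some weakening of the benchmark is necessary even for linear, unweighted AoI.

\textit{Complexity of scheduling.}
General restless bandits are PSPACE-hard~\cite{pt}, but that reduction designs the arms freely. AoI minimization is NP-hard with interference constraints~\cite{he} or with prescribed batches of timestamped messages~\cite{kuo}. Neither feature is present here. The closest hardness results concern deterministic periodic scheduling~\cite{barnoy}. In particular, pinwheel scheduling is NP-hard~\cite{km}, strongly NP-complete at density one~\cite{kls}, and PSPACE-complete in general~\cite{fotakis}. Such results bear on weighted AoI over perfect channels. With equal weights and perfect channels, however, round robin is optimal. We borrow from this literature the idea of encoding an instance in the common divisors of periods. We know of no earlier hardness result for the model of~\cite{wang}.

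\textit{Data broadcast.}
The ideal periods used below follow the square-root rule of Ammar and Wong~\cite{ammar}. Serving jobs in the order of virtual deadlines is also standard~\cite{hameed}, and the deterministic problem has an approximation scheme~\cite{ksy}. Our upper bound is built from the first two ideas. Its role is to show that the hardness exponent is exact.

\subsection{Our Contributions}

\begin{itemize}
\item For every fixed rate interval of positive length, we prove that the optimal average AoI is NP-hard to approximate within an additive $M^{1/40}$. This answers the scalability question of~\cite{wang} in the negative, under the assumptions of that paper.
\item When rates may approach one, we prove hardness within an additive $M^{1-\epsilon}$. A scalable scheduler loses only $O(M)$ per slot in the long run, even under unknown drifting rates.
\item We compute the optimal cost up to a vanishing additive error for a large homogeneous population with a few slower sources. We also prove a second-order identity for every near-optimal stationary schedule and every rate vector.
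\end{itemize}

Section~\ref{sc:model} defines the model. Section~\ref{sc:upper} gives the upper bound and relates regret to computation. Sections~\ref{sc:fixed} and~\ref{sc:sharp} present the two lower bounds, and Section~\ref{sc:conclusion} concludes. Complete proofs are in the appendices.

\section{System Model}
\label{sc:model}

\subsection{AoI Dynamics and Regret}

There are $M\ge2$ sources, indexed by $[M]=\{1,\ldots,M\}$. In slot $t$, the scheduler selects $I_t\in[M]$ and then observes $X_t\sim\operatorname{Bernoulli}(\mu_{I_t}(t))$. The ages start at $A_i(1)=1$ and satisfy
\[
A_i(t+1)=\begin{cases}1,& I_t=i\text{ and }X_t=1,\\ A_i(t)+1,&\text{otherwise.}\end{cases}
\]
A policy $\pi$ has cost $\cost^\pi(T)=\E\sum_{t=1}^T\sum_iA_i(t)$. The oracle knows all service rates but no future outcomes, and it attains the least such cost $\cost^\star(T)$. The AoI regret is $R^\pi(T)=\cost^\pi(T)-\cost^\star(T)$.

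\subsection{Channel Assumptions}

As in~\cite{wang}, the rate sequence is fixed in advance and satisfies two conditions.

\begin{assumption}[Drifting service rates]
$\sum_{t<T}\|\mu(t+1)-\mu(t)\|_\infty\le V_T$, where $V_T=\Theta(T^\alpha)$ and $0<\alpha<1$.
\end{assumption}
\begin{assumption}[Bounded service rates]
Every $\mu_i(t)$ lies in $[p,P]$, where $0<p<P<1$.
\end{assumption}

Constant rate sequences are admissible for every budget, and all our hard instances are constant. Some intermediate statements also allow a rate equal to one.

\subsection{Problem Formulation}

A scheduler is \emph{scalable} if it is a randomized algorithm whose total running time is polynomial in $M$, $T$, and the length of its input. It has \emph{regret rate} $g(M)$ on a class of instances if there are constants $c_1,\delta>0$ such that
\[
R^\pi(T)\le g(M)\,T+M^{c_1}T^{1-\delta}
\]
throughout the class. A bound of the form $\mathrm{poly}(M)\,\widetilde O(V_T^{1/3}T^{2/3})$ would give regret rate zero. We seek the smallest regret rate of a scalable scheduler. In the lower bounds, the scheduler may also receive the rate vector as input.

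\subsection{Notations}

The constants $C,c_0>0$, and those in $O(\cdot)$, may change between lines. They depend only on parameters declared fixed, which always include $p$. We write $\|Z\|_r=(\E|Z|^r)^{1/r}$ and $x^+=\max\{x,0\}$. For a periodic function $f$, the symbols $\overline f$ and $\Var f$ denote its mean and variance over a period. Geometric variables take values in $\{1,2,\ldots\}$.

\section{Scalable Scheduling and Delivery Jitter}
\label{sc:upper}

\subsection{Jitter Representation}

For a constant vector $\mu\in[p,1]^M$, define
\[
S=\sum_i\mu_i^{-1/2},\qquad \tau_i=\frac{S}{\sqrt{\mu_i}},\qquad \lambda_0=\frac{S^2+M}{2}.
\]
The quantity $\lambda_0=\Theta(M^2)$ is the lower bound of~\cite[Th.~6]{kadota}, and $\tau_i$ is the ideal period of source $i$. If $i$ is delivered in slot $\sigma$ and next in slot $\sigma'$, we call $(\sigma,\sigma']$ a \emph{cycle} of $i$ and $e=\sigma'-\sigma-\tau_i$ its \emph{jitter}. A delivery in slot $t$ ends a cycle with jitter $e_t=A_{I_t}(t)-\tau_{I_t}$.

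A \emph{stationary schedule} is a stationary process $(I_t,X_t)_{t\in\mathbb Z}$, possibly with an auxiliary state, whose ages have finite moments of all orders. Given the past and $I_t$, the outcome $X_t$ must have mean $\mu_{I_t}$. For such a schedule let $J=\E[X_0e_0^2]$, and let $J^\star$ be the infimum of $J$.

\begin{lemma}[Jitter representation]
\label{lem:jitter}
A stationary schedule has average sum-AoI $\lambda_0+J/2$. Moreover $J^\star\le CM$, and $\lambda^\star:=\lambda_0+J^\star/2$ satisfies
\[
\lambda^\star-CM^3T^{-1/2}\le \cost^\star(T)/T\le\lambda^\star .
\]
\end{lemma}

Thus $\lambda^\star$ is the optimal average cost, and all its computational difficulty lies in $J^\star$. See Appendix~\ref{app:basic} for the proof.

\subsection{Upper Bound}

The \emph{label rule} for a vector $q$ computes the periods $\tau_i$ from $q$ and draws independent offsets $\theta_i$, uniform on $(0,\tau_i]$. Job $j\ge0$ of source $i$ receives the label $\theta_i+j\tau_i$. Jobs are served in increasing order of label, each until it succeeds. Algorithm~\ref{alg} combines this rule with periodic estimation.

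\begin{algorithm}[h]
\caption{Label scheduler}
\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $T,M,V_T,p$. The constant $C_0$ is large in terms of $p$.
\State Set $\ell\gets\lfloor(T/(1+V_T))^{1/10}\rfloor$. If $\ell<C_0M$, use round robin throughout.
\For{each epoch of $\ell^7$ slots}
\State Use round robin for $M\ell^6$ slots. Let $q$ be the success fractions, clipped to $[p,1]$.
\State In each remaining frame of $\ell$ slots, restart the label rule for $q$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Scalable upper bound]
\label{th:upper}
Algorithm~\ref{alg} is scalable and satisfies
\[
R^\pi(T)\le CMT+CM^3(1+V_T)^{1/10}T^{9/10},
\]
where $C$ depends only on $p$. Its regret rate is therefore $O(M)$, uniformly in $P$.
\end{theorem}

Under the label rule, each inter-delivery time after the first has the ideal mean and variance $O(M)$. This gives the linear term. We have not optimized the sublinear term. See Appendix~\ref{app:basic} for the proof.

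\subsection{Transfer from Computation to Regret}

A class of constant rate vectors is \emph{$g$-hard} if the following promise problem is NP-hard. Given a vector in the class and a rational $\lambda$, distinguish $\lambda^\star\le\lambda$ from $\lambda^\star\ge\lambda+4g(M)$. The rates must be rational, with numerators and denominators bounded by a polynomial in $M$. In particular, approximating $\lambda^\star$ within an additive $g(M)$ is then strongly NP-hard.

\begin{lemma}
\label{lem:transfer}
Let $g\ge1$. If a scalable scheduler has regret rate $g$ on a $g$-hard class, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{lemma}

The proof, in Appendix~\ref{app:basic}, estimates $\lambda^\star$ by simulating the scheduler.

\section{Lower Bound for Every Fixed Rate Interval}
\label{sc:fixed}

Fix $0<p<P<1$ and rationals $\nu\in(p,P]$ and $1<b_-<b_+\le\sqrt{\nu/p}$. Consider $n$ \emph{background} sources of rate $\nu$ and $K\ge1$ \emph{marked} sources of rates $\mu_i=\nu/b_i^2$, where the $b_i\in[b_-,b_+]$ are rational. The ideal period of marked source $i$ is $b_i$ background rounds.

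\subsection{Expansion of the Optimal Cost}

Measure time in rounds. For phases $\theta\in\mathbb R^K$, define
\[
f_i(y)=\#\{j\in\mathbb Z:\theta_i+jb_i\in(y-1,y]\},\qquad
\cV(\theta)=\Var\Bigl(\sum_{i=1}^Kb_i^2f_i\Bigr).
\]
Up to scaling, $\cV$ is the variance of the expected marked work in a sliding window of one round.

\begin{proposition}[Phase expansion]
\label{prop:phase}
Suppose that every pair $b_i,b_j$ has a positive common multiple at most $D$, and that $K^2(K+D)\le n^{1/8}$. Then
\begin{equation}
\label{eq:phase}
J^\star=\frac{1-\nu}{\nu}\,n+\sum_{i=1}^K\Bigl(b_i^3+\frac{1-2\nu}{\nu}\,b_i\Bigr)+\frac1\nu\min_\theta\cV(\theta)+O\bigl(K^2(K+D)n^{-1/8}\bigr).
\end{equation}
\end{proposition}

The background sources are best served by Max-Age, so the remaining decision is when to insert marked attempts. An optimal policy shifts each insertion by about $\sqrt n$ slots in response to recent failures. An optimal stopping argument gives the value of these shifts, and the value does not depend on the phases. The shifts are also too small to change the phases appreciably over many rounds. See Appendix~\ref{app:fixed} for the proof.

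\subsection{Lower Bound}

Suppose that all pairs of periods have the same greatest common divisor $g$, and that $1/g$ has fractional part $1/m$. Then minimizing $\cV$ amounts to balancing $K$ numbers among $m$ bins. Many slightly rescaled copies of such an instance barely interact, which amplifies the gap.

\begin{theorem}[Fixed-interval lower bound]
\label{th:fixed}
For every fixed $0<p<P<1$, the constant rate vectors in $[p,P]^M$ form an $M^{1/40}$-hard class. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no scalable scheduler has regret rate $M^{1/40}$ on this class. In particular, none has regret $\mathrm{poly}(M)\,\widetilde O(V_T^{1/3}T^{2/3})$.
\end{theorem}

Max-Age is optimal when all rates coincide, so any fixed amount of heterogeneity changes the complexity of the problem. See Appendix~\ref{app:fixed} for the proof.

\section{The Sharp Threshold}
\label{sc:sharp}

\subsection{A Second-Order Identity}

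To approach the upper bound, we must make the order-$M$ part of $J^\star$ hard. Fix $\mu\in[p,1]^M$ and an integer $1\le L\le\min_i\tau_i$. Define
\[
s_i=\frac1{\mu_i}-1,\qquad \eta_t=1-\frac{X_t}{\mu_{I_t}},\qquad
\xi(t)=\sum_{j=1}^L\eta_{t-j},\qquad \Sigma(t)=\sum_{j=1}^Ls_{I_{t-j}}.
\]
The $\eta_t$ are bounded martingale differences with conditional variances $s_{I_t}$. The sum $\xi(t)$ is the time lost to chance in the last $L$ slots.

\begin{lemma}[Noise identity]
\label{lem:noise}
Every stationary schedule with $J=O(M)$ satisfies
\begin{equation}
\label{eq:noise}
J=\E\Sigma(0)-\E[s_{I_0}\Sigma(0)]+\E\Bigl[X_0\Bigl(e_0-\frac{\xi(0)}{\mu_{I_0}}\Bigr)^2\Bigr]+O(M^{5/6}).
\end{equation}
\end{lemma}

The first term is essentially determined by the rates. The second rewards schedules that place noisy attempts close together. The third, which we call the \emph{residual}, is nonnegative. See Appendix~\ref{app:sharp} for the proof.

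\subsection{Lower Bound}

We take a reliable background and one small class of unreliable sources for each variable and each clause of a formula. Every literal receives a prime, which divides the periods of the classes incident to it. A class can concentrate its transmissions only by alternating with a class that shares one of its primes. It must divide its load among its literals for this purpose. The resulting gain in~\eqref{eq:noise} counts satisfied clauses. For satisfiable formulas, we construct a feedback schedule that collects the full gain and has a negligible residual.

\begin{theorem}[Sharp lower bound]
\label{th:sharp}
Fix $p,\epsilon\in(0,1)$. The constant rate vectors in $[p,1-M^{-13}]^M$ form an $M^{1-\epsilon}$-hard class. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no scalable scheduler has regret rate $M^{1-\epsilon}$ uniformly in $P<1$.
\end{theorem}

Together with Theorem~\ref{th:upper}, this shows that the optimal exponent of the regret rate is exactly one. Since $\lambda^\star=\Theta(M^2)$, the closed form $\lambda_0$ approximates it within a factor $1+O(1/M)$, while every factor $1+M^{-1-\epsilon}$ is NP-hard. See Appendix~\ref{app:sharp} for the proof.

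\section{Conclusion}
\label{sc:conclusion}

In the coupled model, a scalable scheduler cannot match the finite-horizon oracle over polynomial horizons unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The obstacle is planning, since it is present for known constant rates in any interval of positive length. When rates may approach one, the unavoidable loss per slot is linear in $M$ up to an arbitrarily small change in the exponent. For a fixed $P<1$, our bounds place the exponent between $1/40$ and $1$, and its value remains open. The reductions use very large networks and do not preclude exact planning for small ones.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, 2018.
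\bibitem{wang} X. Wang, J. Zhang, X. Cheng, and Y. Zhao, ``Regret for age-of-information scheduling under non-stationary channels,'' arXiv:2611.39560, 2026.
\bibitem{maatouk} A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, ``On the optimality of the Whittle's index policy for minimizing the age of information,'' arXiv:2001.03096, 2020.
\bibitem{jiang} Z. Jiang, ``Analyzing age of information in multiaccess networks by fluid limits,'' arXiv:2012.13663, 2020.
\bibitem{guo} D. Guo, K. Nakhleh, I-H. Hou, S. Kompella, and C. Kam, ``A theory of second-order wireless network optimization and its application on AoI,'' arXiv:2201.06486, 2022.
\bibitem{atay} E. U. Atay, I. Kadota, and E. Modiano, ``Aging bandits: Regret analysis and order-optimal learning algorithm for wireless networks with stochastic arrivals,'' arXiv:2012.08682, 2020.
\bibitem{shisher} M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, ``Online learning of Whittle indices for restless bandits with non-stationary transition kernels,'' arXiv:2506.18186, 2025.
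\bibitem{pt} C. H. Papadimitriou and J. N. Tsitsiklis, ``The complexity of optimal queuing network control,'' \emph{Math. Oper. Res.}, vol.~24, no.~2, 1999.
\bibitem{he} Q. He, D. Yuan, and A. Ephremides, ``Optimal link scheduling for age minimization in wireless systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~7, 2018.
\bibitem{kuo} T.-W. Kuo, ``Minimum age TDMA scheduling,'' arXiv:1905.10809, 2019.
\bibitem{barnoy} A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, ``Minimizing service and operation costs of periodic scheduling,'' \emph{Math. Oper. Res.}, vol.~27, no.~3, 2002.
\bibitem{km} R. Kleinberg and A. Mishra, ``NP-hardness and a PTAS for the pinwheel problem,'' arXiv:2604.13974, 2026.
\bibitem{kls} Y. Kobayashi, B. Lin, and J. Swernofsky, ``Dense pinwheel packing is strongly NP-complete,'' arXiv:2609.20075, 2026.
\bibitem{fotakis} D. Fotakis et al., ``Pinwheel scheduling is PSPACE-complete,'' arXiv:2611.34869, 2026.
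\bibitem{ammar} M. H. Ammar and J. W. Wong, ``The design of teletext broadcast cycles,'' \emph{Perform. Eval.}, vol.~5, no.~4, 1985.
\bibitem{hameed} S. Hameed and N. H. Vaidya, ``Log-time algorithms for scheduling single and multiple channel data broadcast,'' in \emph{Proc. MobiCom}, 1997.
\bibitem{ksy} C. Kenyon, N. Schabanel, and N. Young, ``Polynomial-time approximation scheme for data broadcast,'' in \emph{Proc. ACM STOC}, 2000.
\bibitem{gj} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{bhp} R. C. Baker, G. Harman, and J. Pintz, ``The difference between consecutive primes, II,'' \emph{Proc. London Math. Soc.}, vol.~83, no.~3, 2001.
\bibitem{tovey} C. A. Tovey, ``A simplified NP-complete satisfiability problem,'' \emph{Discrete Appl. Math.}, vol.~8, no.~1, 1984.
\end{thebibliography}

\appendices

\section{Jitter and Upper-Bound Proofs}
\label{app:basic}

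Two elementary tools are used throughout the appendices. First, consider a shift-invariant family of objects in a stationary schedule, such as cycles or pairs of attempts. Give each object a value $f$ and an anchor slot. We write $\rate f$ for the expected total value anchored at slot $0$. By stationarity and Fubini's theorem, it is the same for every shift-invariant choice of anchors. For example, $J=\rate{e^2}$ over all cycles.

Second, if a process satisfies $\|z_j-z_0\|_8\le C\sqrt{|j|}$ for all $j\in\mathbb Z$, then
\begin{equation}
\label{eq:modulus}
\Xi:=\sup_{j\ne0}\frac{|z_j-z_0|}{|j|^{2/3}}\quad\text{satisfies}\quad \E\,\Xi^8\le C\sum_{j\ne0}|j|^{-4/3}\le C.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:jitter}}

\begin{proof}
\proofstep{1}{A quadratic potential}
Let $\Psi(t)=\frac12\sum_i(A_i(t)-1-\tau_i)^2$. The age dynamics give
\[
\Psi(t+1)-\Psi(t)=\sum_i\bigl(A_i(t)-\tau_i-\tfrac12\bigr)+\tfrac12X_t(\tau_{I_t}^2-e_t^2).
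\]
Since $\sum_i\tau_i=S^2=\mu_j\tau_j^2$ for every $j$, the expected increment is $\E\sum_iA_i(t)-\lambda_0-\frac12\E[X_te_t^2]$. It vanishes in a stationary schedule, which proves the first claim. For any policy started from unit ages, summation gives
\begin{equation}
\label{eq:finite}
\cost^\pi(T)=\lambda_0T+\tfrac12\sum_{t=1}^T\E[X_te_t^2]+\E\Psi(T+1)-\Psi(1)\ \ge\ \lambda_0T-CM^3 .
\end{equation}

\proofstep{2}{Compare horizons}
A stationary schedule can be run from unit ages by simulating its past, and this can only lower its ages. Hence $\cost^\star(T)\le\lambda^\star T$.

Conversely, alternate two phases. The first runs the $T$-slot oracle on virtual ages initialized to one. The second is a sweep that serves each source until it succeeds. This controller has finitely many states, and its stationary version is a stationary schedule. The length $Z$ of a sweep has $\|Z\|_2\le CM$ and bounds all ages at its end.

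Let $\sigma_i$ be the first delivery time of $i$ in the oracle phase, truncated at $T$, and let $a_i$ be its virtual age in slot $T$. The virtual cost is at least $\frac12\sum_i\sigma_i^2$ and at least $\frac12\sum_ia_i^2$. Round robin gives $\cost^\star(T)\le CM^2T$, so $\E\sum_i(\sigma_i+a_i)\le CM^{3/2}\sqrt T$. Inherited ages add at most $Z\sum_i\sigma_i$ to the oracle phase. The next sweep, of length $Z'$, costs at most $Z'\sum_i(Z+a_i+Z')$. The phases are independent, so $\lambda^\star\le(\cost^\star(T)+CM^3\sqrt T)/T$.

\proofstep{3}{The label rule}
Run the label rule for the true vector $\mu$ and condition on $\theta_i$. The time between two given consecutive completions of $i$ is a sum of $M$ independent terms. The $j$th term is the service time of at most $C$ jobs of source $j$, whose expected number is $\tau_i/\tau_j$. The sum has mean $\tau_i\sum_j(\mu_j\tau_j)^{-1}=\tau_i$ and variance at most $CM$.

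A label interval of length $\max_j\tau_j$ contains between one and $C$ jobs of each source. Hence at most $C(1+T/M)$ jobs of $i$ finish in $T$ slots, and every $CM$ consecutive successes include one of $i$. Ages and first delivery times therefore have second moments at most $CM^2$. By~\eqref{eq:finite}, the label rule satisfies
\begin{equation}
\label{eq:label}
\cost^\pi(T)\le(\lambda_0+CM)T+CM^3 .
\end{equation}
Letting $T\to\infty$ and using Step~2 gives $J^\star\le CM$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

\begin{proof}
If $\ell<C_0M$, the round-robin cost $CM^2T$ is within the stated bound. Otherwise, any $C_0M$ consecutive slots include $C_0M/2$ consecutive slots under a single rule. These deliver a given source with conditional probability at least $p/2$. So expected ages, and conditional expected times to the next delivery, are always $O(M)$. The estimation slots and the last incomplete frame thus cost $O(M^3T/\ell)$ in total. Inherited ages add $O(M^3)$ to each frame.

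Consider an epoch with variation $v$, and let $d=\max_t\|\mu(t)-q\|_\infty$ over its slots. Each source is sampled $\ell^6$ times, so $\E d\le v+\sqrt M\ell^{-3}$. Fix $q$. For any policy, replacing the true rates by $q$ changes the law of a frame by at most $\ell d$ in total variation. It therefore changes the cost from unit ages by at most $M\ell^3d$.

Apply~\eqref{eq:label} to the learner and~\eqref{eq:finite} to the oracle, both with vector $q$. The regret in a frame is at most $CM\ell+CM^3+2M\ell^3\E d$. Summing over frames gives
\[
R^\pi(T)\le CMT+CM^3T/\ell+2M\ell^9V_T,
\]
and the choice of $\ell$ proves the bound. Computing labels to $O(\log(MT))$ bits changes the service order with probability at most $(MT)^{-3}$, so the algorithm can be implemented in polynomial time.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}

\begin{proof}
Choose $T$ polynomial in $M$ such that $M^{c_1}T^{-\delta}+CM^3T^{-1/2}\le\frac14$. Lemma~\ref{lem:jitter} gives $\lambda^\star-\frac14\le\cost^\pi(T)/T\le\lambda^\star+g(M)+\frac14$. The average cost of one simulated run lies in $[0,MT]$. By Hoeffding's inequality, $O(M^2T^2)$ runs estimate its mean within $\frac14$ with probability at least $0.9$. The estimate is then within less than $2g(M)$ of $\lambda^\star$, which decides the promise problem.
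\end{proof}

\section{Fixed-Interval Proofs}
\label{app:fixed}

\subsection{Proof of Proposition~\ref{prop:phase}}

\begin{proof}
We may assume that $n$ is large. The hypothesis implies $K\le n^{1/24}$. Put
\[
\ell=n/\nu,\qquad u=\textstyle\sum_ib_i/\nu,\qquad v=n(1-\nu)/\nu^2 .
\]
The ideal background period is $\ell+u$, and $\tau_i=b_i\ell+O(K)$ for a marked source. Let $J(\theta)$ be the right side of~\eqref{eq:phase}, with $\cV(\theta)$ in place of the minimum and without the error term.

In a stationary schedule, let $r_i$ be the delivery rate of marked source $i$. Write $\E_if=\rate f/r_i$ for the average over its cycles. Then $1/r_i=\tau_i+\E_ie$, and a slot is marked with probability $a=\sum_ir_i/\mu_i$. Norms of quantities attached to a cycle of $i$ are taken under $\E_i$.

\proofstep{1}{Separate the background noise}
We use the Max-Age reduction of~\cite[Prop.~1]{wang} within the background. Redirect every background attempt to the oldest background source. The latest deliveries of these sources become the $n$ most recent background successes, so their total age cannot increase. A uniformly random initial label preserves stationarity. We consider only such schedules.

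A background cycle contains $\ell+\chi$ background attempts and $U$ marked attempts, so its jitter is $\chi+U-u$. Given the past at its start, $\ell+\chi$ is a sum of $n$ independent geometric variables. Thus $\chi$ has mean zero and variance $v$.

Every marked attempt lies in exactly $n$ background cycles, so $\rate U=na$. Let $\Pi=\rate{U^2}$. Equivalently, $\Pi$ is the per-slot sum of $(n-N)^+$ over ordered pairs of marked attempts, where $N$ counts the background successes between them.

Let $Y_j$ be the number of background attempts since the $j$th most recent background success. The sum of $\chi$ over the $n$ cycles in progress has conditional mean
\[
H=\sum_{j=1}^n\Bigl(Y_j-\frac{j-1}{\nu}\Bigr).
\]
Since $H$ is known before the current outcome, $\rate{\chi U}=\sum_i(r_i/\mu_i)\E_iH$, where $H$ is read at the end of the cycle of $i$. Expanding the squared jitter gives
\begin{equation}
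\label{eq:split}
J=\nu(1-a)v+\Omega+\sum_ir_i\Phi_i,\qquad \Phi_i:=\E_ie^2+\frac2{\mu_i}\E_iH,
\end{equation}
where $\Omega=\rate{(U-u)^2}=\Pi-2nua+\nu(1-a)u^2\ge0$.

\proofstep{2}{Evaluate $H$ at a marked delivery}
Assume in this step that $\Pi\le Cn$ and $r_i\ge c_0/n$. Let $\omega_1,\omega_2,\ldots$ be the background outcomes after the start of a cycle of $i$. Extend them with fresh variables to an i.i.d.\ sequence indexed by $\mathbb Z$. Let $H_k$ and $\zeta_k$ be the values of $H$ and $Y_n+1-\ell$ computed from $(\omega_j)_{j\le k}$. These processes are stationary, with
\[
\E H_k=\nu v,\qquad \E\zeta_k=0,\qquad \E\zeta_k^2=v,\qquad H_{k+1}-H_k=n-\omega_{k+1}(\ell+\zeta_k).
\]
The last increment has conditional mean $-\nu\zeta_k$.

Let $\rho$ be the number of background attempts in the cycle. Put $k_i=\lfloor b_i\ell\rfloor$, $d=\rho-k_i$, and $\zeta=\zeta_{k_i}$. We claim that
\begin{equation}
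\label{eq:stop}
\Phi_i=\frac{2\nu v}{\mu_i}+\E_ie^2-2b_i^2\,\E_i[d\zeta]+O\bigl(n^{-1/6}(n+\E_id^2)\bigr).
\end{equation}

Let $k_0=\lceil(1+b_-)\ell/2\rceil$. Let $\mathcal B$ be the event that $\rho<k_0$ or that $\omega_1,\ldots,\omega_{k_0}$ contain fewer than $n$ successes. The Markov and Hoeffding inequalities give $\Pr(\mathcal B)\le C(1+\E_id^2)/n^2$. Set $\rho'=k_0$ on $\mathcal B$ and $\rho'=\rho$ otherwise. This is a stopping time when the information at index $k$ is everything revealed before $\omega_{k+1}$. Outside $\mathcal B$, the artificial past is irrelevant, so $H=H_{\rho'}$.

To handle $\mathcal B$, use the Jensen and Cauchy--Schwarz inequalities:
\[
\frac{r_i}{\mu_i}\E_i(|H|-n^{7/4})^+\le\rate{U(|\chi|-n^{3/4})^+}\le\sqrt\Pi\,\bigl\|(|\chi|-n^{3/4})^+\bigr\|_2=O(n^{-10}).
\]
Every fixed moment norm of $H_{k_0}$ is $O(n^{3/2})$, so $\E(|H_{k_0}|-n^{7/4})^+=O(1)$. Hence $\E_i|H-H_{\rho'}|\le2n^{7/4}\Pr(\mathcal B)+C$. This fits within the error in~\eqref{eq:stop}.

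Next, $\|\zeta_{k+j}-\zeta_k\|_8\le C\sqrt j$ for $j\ge1$. For $j<n$, the difference is $j$ minus a sum of $\operatorname{Bin}(j,\nu)$ geometric gaps, and the gaps are independent of their number. For $j\ge n$, use $\|\zeta_k\|_8\le C\sqrt n$. So~\eqref{eq:modulus} applies around index $k_i$.

The time $\rho'$ has all moments, and the martingale increments of $H_k$ are bounded in $L^2$. Optional stopping therefore gives, with $d'=\rho'-k_i$,
\[
\E_iH_{\rho'}=\nu v-\nu\,\E_i\Bigl[\sum_{k=0}^{\rho'-1}\zeta_k-\sum_{k=0}^{k_i-1}\zeta_k\Bigr]=\nu v-\nu\,\E_i[d'\zeta]+O\bigl(\E_i[\Xi|d'|^{5/3}]\bigr).
\]
We have $\|d'\|_2\le\|d\|_2+C$. By H\"older's inequality, the last error is at most $C\|d'\|_2^{5/3}\le Cn^{-1/6}(n+\E_id^2)$. Finally, $|d-d'|\le(|d|+Cn)\ind\{\mathcal B\}$. Truncating $|\zeta|$ at $n^{3/4}$ gives $\E_i|(d-d')\zeta|\le Cn^{-1/4}(1+\E_id^2)$. Since $\nu/\mu_i=b_i^2$, this proves~\eqref{eq:stop}.

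\proofstep{3}{The ideal pair count}
Call the points $x=\theta_i+jb_i$ \emph{ideal}, treating points of different sources as distinct. Give them independent geometric weights $G_x$ of mean $1/\mu_i$. Let $\Lambda(x)=(1-|x|)^+$, so that $\Lambda(x-x')$ is the measure of the unit windows containing both $x$ and $x'$. The total weight in a window has long-run mean $u$. Its long-run variance is $\cV(\theta)/\nu^2+\sum_i(1-\mu_i)/(\mu_i^2b_i)$. Each pair of sources has a common period at most $D$. Therefore, on any interval of length $R\ge1$,
\begin{equation}
\label{eq:pairs}
\frac\nu R\sum_{x,x'}\E[G_xG_{x'}]\Lambda(x-x')=\Pi(\theta)+O\Bigl(\frac{K^2D}R\Bigr),\qquad
\Pi(\theta):=\nu u^2+\frac{\cV(\theta)}\nu+\sum_i\frac{b_i(b_i^2-\nu)}\nu .
\end{equation}

Put $\Phi_i^0=2\nu v/\mu_i-b_i^4v$. If $\E_ie^2\le CK^2n$ for all $i$, then $r_ib_i\ell=1+O(Kn^{-1/2})$ and $a\ell=u(1+O(Kn^{-1/2}))$. Substitution in~\eqref{eq:split} then gives, for every $\theta$,
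\begin{equation}
\label{eq:assemble}
J=J(\theta)+\bigl(\Pi-\Pi(\theta)\bigr)+\sum_ir_i(\Phi_i-\Phi_i^0)+O(K^3n^{-1/2}).
\end{equation}

\proofstep{4}{A schedule for given phases}
Fix $\theta$ and let $w=\lceil n^{5/8}\rceil$. Source $i$ is served until success immediately after the background attempts numbered $m_0,m_1,\ldots$. Ties are resolved by index, and all other slots serve the background. Write $y_j=m_j-\ell(\theta_i+jb_i)$, and start with $|y_0|\le1$.

After background attempt $m_j+k_i-4w$, set $z_j=b_i^2(Y_n+1-\ell)$. Replace it by zero if $|z_j|>w$ or if fewer than $n$ background successes have occurred since $m_j$. Then set
\[
m_{j+1}=\lfloor m_j+b_i\ell+z_j-n^{-1/4}y_j\rfloor .
\]
Thus $y_{j+1}=(1-n^{-1/4})y_j+z_j$ up to a rounding error of at most one. By induction, $|y_j|\le(w+1)n^{1/4}=O(n^{7/8})$, and the rule is causal. Since every $b_i\ell$ is rational, the controller has finitely many reachable states. A stationary law on them defines a stationary schedule.

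The $z_j$ are i.i.d. Each agrees with $b_i^2\zeta_{k_i-4w}$ of its own cycle except with probability $O(n^{-10})$. So they have mean $O(1)$ and variance $O(n)$, and the recursion gives $\|y_j\|_2\le Cn^{5/8}$. It follows that $\|d-b_i^2\zeta\|_2\le Cn^{3/8}$. A cycle contains $O(K)$ marked services, so $\|e-d\|_2\le CK$.

Every service lies within $Cn^{7/8}$ background attempts of $\ell x$, where $x$ is its ideal point. Service lengths are independent geometric variables, and they are independent of the background outcomes. For services at $x\le x'$, the count $N$ is at least the number of successes among background attempts $\ell x+Cn^{7/8},\ldots,\ell x'-Cn^{7/8}$. Hence $\E(n-N)^+\le n\Lambda(x'-x)+Cn^{7/8}$ if $x'-x\le2$, and $\E(n-N)^+\le n\exp(-c_0n(x'-x))$ otherwise. There is at most one background attempt per slot, so
\[
\Pi\le\Pi(\theta)+CK^2n^{-1/8}.
\]
Step~2 now applies and gives $\Phi_i=\Phi_i^0+O(n^{7/8})$. By~\eqref{eq:assemble}, $J^\star\le J(\theta)+CK^3n^{-1/8}$. This proves the upper half of~\eqref{eq:phase}.

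\proofstep{5}{Good schedules have small marked jitter}
By Step~4, it suffices to consider schedules with $J\le\nu v+CK^2$. Since $U$ equals the background jitter minus $\chi$ plus $u$, we have $\Pi\le3(J+v+u^2)\le Cn$. Also $r_i(1/r_i-\tau_i)^2\le J\le Cn$, which forces $r_i=\Theta(1/n)$. So Step~2 applies.

We next compare $d$ with $e$. A cycle of $i$ has length $\rho+U'$, where $U'$ counts its marked attempts. If $\rho\ge\tau_i$, then $|\rho-\tau_i|\le|e|$. Otherwise $|\rho-\tau_i|\le|e|+U'$, and the cycle splits into $O(1)$ intervals with at most $n/2$ background attempts each. Two marked attempts in one such interval have weight at least $n/2$ in $\Pi$. Thus $\E_i[U'^2\ind\{\rho<\tau_i\}]\le C\Pi$, and
\begin{equation}
\label{eq:de}
\|d\|_2\le\|e\|_2+C(K+\sqrt\Pi).
\end{equation}

Insert~\eqref{eq:de} and $\E_i[d\zeta]\le\sqrt v\,\|d\|_2$ in~\eqref{eq:stop}. With $\Pi\le Cn$, we obtain $\Phi_i\ge\frac12\E_ie^2-Cn$. Now~\eqref{eq:split} and $a=O(K/n)$ give
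\begin{equation}
\label{eq:rigid}
\sum_ir_i\E_ie^2\le CK^2,\qquad \Pi\le CK^2 .
\end{equation}
Repeat the substitution with these improved bounds. Since $x^2-2b_i^2\sqrt v\,x\ge-b_i^4v$ for all $x$, we get
\begin{equation}
\label{eq:philow}
\Phi_i\ge\Phi_i^0-CK^2n^{5/6}.
\end{equation}

\proofstep{6}{Lower-bound the pair count}
Let $R=n^{1/8}$ and $L=\lceil(R+2)\ell\rceil$. Define random phases by letting $\ell\theta_i$ be the last delivery slot of $i$ at or before slot $0$. For $j\ge1$, assign to $x=\theta_i+jb_i$ the attempts of $i$ in positive slots that belong to its $j$th following cycle. Given the past, their numbers $G_x$ are independent geometric variables. This is seen by sampling the future outcome sequence of each source in advance.

Let $\mathcal G$ be the event that all of the following hold.
\begin{itemize}
\item Every attempt of a marked source $i$ in $[1,L]$ occurs at an age within $n^{3/4}$ of $\tau_i$.
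\item Every marked source has $A_i(L)\le\tau_i+n^{3/4}$.
\item Every interval $\cI\subseteq[1,L]$ contains at most $\nu|\cI|+n^{3/4}$ background successes.
\end{itemize}
By~\eqref{eq:rigid} and Markov's inequality, the first condition fails with probability at most $CLK^2n^{-3/2}$. The second fails with probability at most $\sum_ir_i\E_i[(e+1)\ind\{e>n^{3/4}\}]\le CK^2n^{-3/4}$. Azuma's inequality controls the third. Hence $\Pr(\mathcal G^c)\le CK^2n^{-3/8}$.

On $\mathcal G$, each source completes $O(R)$ cycles in $[1,L]$, each with jitter at most $n^{3/4}$ in absolute value. So, for every ideal point $x\in[1,R+1]$, all its attempts lie in $[1,L]$ and within $Cn^{7/8}$ slots of $\ell x$. Two attempts assigned to $x$ and $x'$ then have weight at least $n\Lambda(x-x')-Cn^{7/8}$. All weights are nonnegative, so
\[
L\Pi\ge n\,\E\Bigl[\ind\{\mathcal G\}\sum_{|x-x'|<1}G_xG_{x'}\bigl(\Lambda(x-x')-Cn^{-1/8}\bigr)\Bigr],
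\]
where $x,x'\in[1,R+1]$. The sum has $L^2$ norm $O(K^2R)$. By Cauchy--Schwarz, removing the indicator changes its expectation by $O(K^3Rn^{-3/16})$. Applying~\eqref{eq:pairs} conditionally on the phases gives
\[
\Pi\ge\min_\theta\Pi(\theta)-CK^2(K+D)n^{-1/8}.
\]
Together with~\eqref{eq:assemble} and~\eqref{eq:philow}, this proves the lower half of~\eqref{eq:phase}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fixed}}

We use two published results. In \textsc{3-Partition}, the input is a list of integers $a_1,\ldots,a_{3m}\in(B/4,B/2)$ with sum $mB$. The question is whether they split into $m$ parts of sum $B$. This is NP-complete even when $B$ is polynomial in $m$~\cite[Problem~SP15]{gj}. Also, $[x-x^{0.525},x]$ contains a prime for every sufficiently large $x$~\cite{bhp}.

\begin{proof}
Take an instance with $m$ large. Adding a fixed multiple of $B$ to every $a_i$, and three times that amount to $B$, preserves the answer. So we may assume that all ratios $a_i/a_j$ are within any prescribed constant of one.

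\proofstep{1}{Replace the numbers by primes}
Let $Z=(mB)^{10}$. Choose distinct primes $q_i\in[Za_i-Z/(100m^2),Za_i]$, and put $q=\max_iq_i$. Let $W$ be the least variance of the $m$ part sums of the $q_i$, over all partitions into $m$ possibly empty parts.

In a yes-instance, all part sums can be placed within $3Z/(100m^2)$ of $ZB$, so $W\le Z^2/(4m)$. In a no-instance, some part has $q$-sum at least $ZB+0.9Z$, while the mean is at most $ZB$. Then $W\ge3Z^2/(4m)$.

\proofstep{2}{Encode the partition in the phases}
Choose an integer $N$ such that $g=1/(N+1/m)$ puts every $b_i=gq_i$ in the middle half of $[b_-,b_+]$.

In general, suppose that $b_i$ and $b_j$ have greatest common divisor $g'$. The frequencies common to $f_i$ and $f_j$ are the multiples of $1/g'$. Their covariance is therefore unchanged if both are averaged over shifts by multiples of $g'$. The averaged $f_i$ equals
\begin{equation}
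\label{eq:avg}
\frac{g'}{b_i}\,\#\{k\in\mathbb Z:\theta_i+kg'\in(y-1,y]\}.
\end{equation}
The count varies by at most one, so the covariance is at most $g'^2$ in absolute value.

Here $g'=g$ for all $i\ne j$. The count in~\eqref{eq:avg} is $N+\chi_i(y)$, where $\chi_i$ indicates that $(y-\theta_i)\bmod g$ lies in $[0,g/m)$. Consequently
\[
\cV(\theta)=\cV_0+g^4\Var\Bigl(\sum_iq_i\chi_i\Bigr),\qquad
\cV_0=\sum_i\Bigl(b_i^2(b_i-1)-g^4q_i^2\,\frac{m-1}{m^2}\Bigr).
\]
For every $y$, each $\chi_i$ equals one at exactly one of the points $y+kg/m$, $0\le k<m$. These $m$ points define a partition, so the last variance is at least $W$. Giving part $k$ of an optimal partition the phase $kg/m$ attains equality. Thus $\min\cV=\cV_0+g^4W$.

\proofstep{3}{Amplify the gap}
Let $h=q^{40}$. Use $K=3mh$ marked sources, with periods $b_i(1+j/h^2)$ for $i\in[3m]$ and $j\in[h]$.

After rescaling time, copy $j$ differs from the original by a relative $O(1/h)$ in its weights and window length. Its variance therefore changes by $O(m^2/h)$, uniformly in the phases. Periods in different copies $j,j'$ have greatest common divisor at most $gq^2|j-j'|/h^2=O(q/h)$. By Step~2, all covariances between copies total $O(m^2q^2)$. For the enlarged system,
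\[
\min\cV=h(\cV_0+g^4W)+O(m^2q^2).
\]
Since $g\ge1/q$ and $3m\le q$, the yes and no values are separated by at least $h^{0.9}/2$.

Any two periods have a common multiple at most $D=Cqh^2$, so $K^2(K+D)\le Cq^3h^4=Ch^{4.075}$. Take $n=h^{33}$. Proposition~\ref{prop:phase} applies with error $O(1)$. The two cases then give values of $\lambda^\star$ on opposite sides of a computable interval of length $c_0h^{0.9}\ge4M^{1/40}$. All integers involved are polynomial in $m$, so the reduction runs in polynomial time. Lemma~\ref{lem:transfer} gives the statement on regret.
\end{proof}

\section{Sharp-Threshold Proofs}
\label{app:sharp}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
We have $\E\xi(0)^2=\E\Sigma(0)$. Expanding the residual shows that it suffices to prove
\begin{equation}
\label{eq:two}
\E\Bigl[\frac{X_0e_0\xi(0)}{\mu_{I_0}}\Bigr]=\E\xi(0)^2+O(M^{5/6}),\qquad
\E\bigl[s_{I_0}(\xi(0)^2-\Sigma(0))\bigr]=O(M^{5/6}).
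\end{equation}
Give a cycle $(\sigma,\sigma']$ of source $i$ the due slot $\sigma^\circ=\sigma+\lceil\tau_i\rceil+1$. Put $d=\sigma'-\sigma^\circ=e+O(1)$, so that $\rate{d^2}=O(M)$. Azuma's inequality gives $\|\xi(j)-\xi(0)\|_8\le C\sqrt{|j|}$. Hence~\eqref{eq:modulus} applies to $\xi$ around $\sigma'$ when cycles are anchored at their ends.

\proofstep{1}{The jitter must absorb the noise}
Define the backlog
\[
B(t)=\sum_{\text{cycles}}\mu_i^{-1}\bigl(\ind\{\sigma^\circ<t\}-\ind\{\sigma'<t\}\bigr).
\]
It has $O(M)$ nonzero terms and is known before slot $t$. Moreover,
\[
B(0)=B(-L)+\sum_{-L\le\sigma^\circ<0}\mu_i^{-1}-L+\xi(0).
\]
Since $L\le\tau_i$, every term on the right except $\xi(0)$ is known before slot $-L$. Therefore $\E[B(0)\xi(0)]=\E\xi(0)^2$.

Now collect the terms of $\sum_tB(t)\xi(t)$ by cycle. A cycle contributes $\mu_i^{-1}d\,\xi(\sigma')+O(\Xi|d|^{5/3})$. H\"older's inequality bounds the error per slot by $CM^{5/6}$. Replacing $d$ by $e$ costs $O(\sqrt M)$, which proves the first relation in~\eqref{eq:two}.

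\proofstep{2}{Due slots precede the noise}
Let $F=\xi^2-\Sigma$. Since $F(0)$ is known before $X_0$, we have $\E[s_{I_0}F(0)]=\rate{(s_i/\mu_i)F(\sigma')}$. The window defining $F(\sigma^\circ)$ starts after $\sigma$. Anchoring at $\sigma$ therefore gives $\rate{(s_i/\mu_i)F(\sigma^\circ)}=0$. Finally,
\[
|F(\sigma')-F(\sigma^\circ)|\le2|\xi(\sigma')|\,\Xi|d|^{2/3}+\Xi^2|d|^{4/3}+C|d|.
\]
By H\"older's inequality, these terms contribute $O(M^{5/6})$, $O(M^{2/3})$, and $O(M^{1/2})$ per slot.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}

\begin{proof}
We first allow background sources of rate one, and lower their rate in the last step.

\proofstep{1}{The formula and its periods}
Start from a 3-CNF formula in which no clause repeats a variable. As in~\cite{tovey}, replace the occurrences of each repeated variable by distinct copies joined by a cycle of implications. Satisfiability is preserved. Each literal now lies in at most two clauses, and two clauses share at most one literal. Let $N$ be the number of clauses, and let $\mathrm{opt}$ be the largest number that can be satisfied together.

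Create a class $c\in[K]$ for every variable and every clause. We may assume that $K$ is large. Write $l\sim c$ if $l$ is a literal of the variable or clause $c$. Each class has at most three literals, each literal has at most three classes, and two classes share at most one literal.

By Chebyshev's prime estimates, there is a $Q\in[K^{20},2K^{20}]$ such that $[Q,Q+K^2]$ contains $2K$ primes. Give the literals distinct primes $q_l$ from this interval. Put $h=K^{12}$ and $D=Q^4+h$. Then
\[
h_l:=D\bmod q_l=h+(q_l-Q)^4=h\bigl(1+O(K^{-4})\bigr).
\]

Fix rationals $1<b'<b''<p^{-1/2}$, and let $\kappa=(b''^2-b'^2)^2$. Choose further distinct primes $r_c>Q+K^2$, none dividing $D$, and put $m_c=r_c\prod_{l\sim c}q_l$ and $b_c=m_c/D$. We require $b_c\in[(1-K^{-2})b,b]$, where $b=b'$ for variables and $b=b''$ for clauses. This confines $r_c$ to an interval $[(1-K^{-2})x,x]$ above $Q+K^2$. By~\cite{bhp}, that interval contains more than $K+4$ primes, so the choice is possible.

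Set $m_0=D$. Two of the numbers $m_0,\ldots,m_K$ have greatest common divisor $q_l$ if their classes share the literal $l$. They are coprime otherwise.

\proofstep{2}{The network}
For a large constant integer $k$, put
\[
w=D^{-2},\qquad \gamma=Kw,\qquad \Delta=D^k,\qquad L=D\Delta .
\]
Class $c\in[K]$ has $n_c=D\lfloor wL/m_c\rfloor$ marked sources of rate $\mu_c=b_c^{-2}$. Class $0$ has $n_0=L-\sum_cn_cb_c$ background sources of rate one. Then $S=L$ and $L/2\le M\le L$. The ideal periods are $\tau_c=m_c\Delta$, with $\tau_0=L$ the smallest. We apply Lemma~\ref{lem:noise} with this $L$.

Note that $n_cb_c=wL+O(D)$ and $n_0=(1-\gamma)L+O(D^2)$. Let $\bar s=w\sum_{c=1}^Ks_c$. Call a quantity \emph{negligible} if it is $O(D^{C}L^{-c_0})$, with exponents independent of $k$. Only finitely many such estimates occur. We choose $k$ so that all of them are $O(D^{-4})$, and so that $3/(k+1)\le\epsilon$. A negligible multiple of $L$ is then $O(\Delta hw^2/K)$.

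We shall prove
\begin{equation}
\label{eq:satlow}
J^\star\ge L\bar s(1-\bar s)-\Delta hw^2\bigl(\kappa\,\mathrm{opt}+C/K\bigr),
\end{equation}
and, for a satisfiable formula,
\begin{equation}
\label{eq:satup}
J^\star\le L\bar s(1-\bar s)-\Delta hw^2\bigl(\kappa N-C/K\bigr).
\end{equation}

\proofstep{3}{Good schedules have periodic loads}
By Lemma~\ref{lem:jitter}, it suffices to prove~\eqref{eq:satlow} for schedules with $J\le CM$. Let $x_c(j)$ be the fraction of the slots in $[j\Delta,(j+1)\Delta)$ used by class $c\ge0$.

For a given slot boundary, the expected number of cycles with $\sigma+\tau_c$ and $\sigma'$ on opposite sides is $\rate{|e|}\le C\sqrt L$. So the delivery counts of class $c$ in an interval and in its translate by $\tau_c$ differ by $O(\sqrt L)$ in $L^1$. Exactly $n_c$ cycles of the class are in progress at any time. Hence its delivery count in $[0,\tau_c)$ likewise differs from $n_c$ by $O(\sqrt L)$ in $L^1$. On these intervals, attempts differ from deliveries divided by $\mu_c$ by a martingale of norm $O(\sqrt L)$.

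It follows that $\E|x_c(j+m_c)-x_c(j)|\le C\sqrt L/\Delta$. Let $y_c$ be the $m_c$-periodic extension of $x_c(0),\ldots,x_c(m_c-1)$. Then $\E|x_c(j)-y_c(j)|$ is negligible for $0\le j\le2R$, where $R=\lfloor L^{1/4}\rfloor$. For $c\ge1$, $\E|\overline{y_c}-w|$ is negligible as well.

We have $\sum_{c\ge0}x_c(j)=1$. Take a nonzero frequency $\omega\in m_{c'}^{-1}\mathbb Z/\mathbb Z$, and average this identity against $\exp(-2\pi\mathrm i\omega j)$ over $0\le j<R$. Each product of $y_c$ with this character has period $O(D^2)$. So the Fourier coefficients of the $y_c$ at $\omega$ have a sum that is negligible in $L^1$.

By Step~1, a nonzero frequency belongs to two classes only if it is a multiple of some $1/q_l$. For $l\sim c$, let $f_{c,l}$ be the part of $y_c$ on the nonzero multiples of $1/q_l$. It is real, $q_l$-periodic, bounded by one, and of mean zero. Summing over frequencies, we obtain a bounded random variable $\beta\ge0$ with negligible mean such that, pointwise,
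\begin{equation}
\label{eq:decomp}
\Bigl|y_c-w-\sum_{l\sim c}f_{c,l}\Bigr|\le\beta\quad(c\ge1),\qquad \Bigl|\sum_{c\sim l}f_{c,l}\Bigr|\le\beta .
\end{equation}

\proofstep{4}{Round the loads to an assignment}
Let $a_{c,l}=-\min f_{c,l}\ge0$. By the Chinese remainder theorem, the functions $f_{c,l}$ of one class attain their minima simultaneously. Since $y_c\ge0$, \eqref{eq:decomp} gives $\sum_{l\sim c}a_{c,l}\le w+\beta$. Its second part then gives $|f_{c,l}|\le C(w+\beta)$.

Let $v(l)$ be the variable of $l$. A mean-zero function with values in $[-a,b]$ has mean square at most $ab$. By~\eqref{eq:decomp},
\[
\overline{f_{v(l),l}^2}\le a_{v(l),l}\Bigl(\beta+\sum_{\text{clauses }c\sim l}a_{c,l}\Bigr).
\]
Choose a random assignment that makes each literal $l$ true with probability at least $a_{v(l),l}/(w+\beta)$. It satisfies clause $c$ with probability at least
\[
\max_{l\sim c}\frac{a_{v(l),l}}{w+\beta}\ \ge\ \sum_{l\sim c}\frac{a_{c,l}\,a_{v(l),l}}{(w+\beta)^2}.
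\]
Therefore $\sum_l\overline{f_{v(l),l}^2}\le w^2\,\mathrm{opt}+CK\beta$.

Put $z=\sum_cs_cy_c$ and $g_l=\sum_{c\sim l}s_cf_{c,l}$. Then
\[
z=\bar s+\sum_lg_l+O(K\beta),\qquad g_l=(b'^2-b''^2)f_{v(l),l}+O(K^{-2}w+\beta).
\]
Different $g_l$ are uncorrelated at every lag, and each sums to zero over a period. By Cauchy--Schwarz,
\begin{align*}
\overline{z(j)\textstyle\sum_{i=0}^Dz(j-i)}
&\le(D+1)\bar s^2+\sum_l(h_l+1)\overline{g_l^2}+D^C\beta\\
&\le D\bar s^2+hw^2(\kappa\,\mathrm{opt}+C/K)+D^C\beta .
\end{align*}

For $t\in[j\Delta,(j+1)\Delta)$, we have $\Sigma(t)\le\Delta\sum_{i=0}^D\sum_cs_cx_c(j-i)$. Average $s_{I_t}\Sigma(t)$ over $D\le j<D+R$. Replacing $x_c$ by $y_c$, and then the finite average of each product by its periodic mean, costs a negligible multiple of $L$. Thus
\[
\E[s_{I_0}\Sigma(0)]\le L\bar s^2+\Delta hw^2(\kappa\,\mathrm{opt}+C/K).
\]
Also, $\E\Sigma(0)/L-\bar s$ is negligible. Dropping the residual in~\eqref{eq:noise} proves~\eqref{eq:satlow}.

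\proofstep{5}{Loads for a satisfying assignment}
Let every variable and every clause pick one of its true literals. Suppose that a true literal $l$ is picked by its variable and by $d_l\le2$ clauses. Split each period of length $q_l\Delta$ into $d_l+1$ equal intervals, one for each of these classes. Let $\rho_c(t)$ equal $(d_l+1)w$ on the intervals of $c$ and zero elsewhere. Then $\rho_c$ is $\tau_c$-periodic with mean $w$, and $\sum_c\rho_c=\gamma$.

Now let $z=\sum_cs_c\rho_c=\bar s+\sum_lg_l$, where $g_l$ is the sum of $s_c(\rho_c-w)$ over the classes picking $l$. We have $|g_l|\le Cw$ and $\overline{g_l^2}=w^2(\kappa d_l+O(K^{-2}))$. Different $g_l$ share only frequencies that are multiples of $1/\Delta$, and integration over a window of length $L$ removes these frequencies. Also, $\int_{t-L}^tg_l=\int_{t-h_l\Delta}^tg_l$. This equals $h_l\Delta g_l(t)$ outside a fraction $3h_l/q_l=O(K^{-8})$ of the times $t$. Since $\sum_ld_l=N$,
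\begin{equation}
\label{eq:profile}
\overline{z(t)\textstyle\int_{t-L}^tz}=L\bar s^2+\Delta hw^2\bigl(\kappa N+O(1/K)\bigr).
\end{equation}

\proofstep{6}{A feedback schedule}
For class $c$, place $n_c$ \emph{ideal slots} in each period $\tau_c$ at equally spaced quantiles of $\rho_c$, rounded to integers. Assign them cyclically to its sources. Each source then has ideal slots exactly $\tau_c$ apart. Give a request or delivery of class $c$ the weight $1/\mu_c$. The ideal slots of class $c$ in an interval $\cI$ have weight $\int_\cI\rho_c+O(D(1+|\cI|/L))$. The total over all classes is
\begin{equation}
\label{eq:ideal}
\gamma|\cI|+O\bigl(D^2(1+|\cI|/L)\bigr).
\end{equation}

Let $H=\lceil\gamma^{-1/2}\rceil$ and $Y=\lceil\sqrt{H\gamma L}\log L\rceil$. For large $k$ and $K$, we have $D^2+L^{1/3}\le\gamma Y\le Y\le\sqrt L$. Define
\[
\phi_c(t)=\frac1{\mu_c}\sum_{j=0}^{H-1}\Bigl(1-\frac jH\Bigr)\xi(t-Y-j\tau_c).
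\]
The request with ideal slot $t$ is released in slot $t+\phi_c(t)$, with the offset rounded and clipped to $[-Y,Y]$. This rule is causal. Requests are served first-come first-served, each until success. A request is discarded if its source already has one pending. When no request is pending, the next background source in cyclic order is served.

The controller has finitely many states, including time modulo a common period. We run it from a stationary law, so the profile $z$ has a uniformly random integer shift.

In any interval $\cI$, the number of marked attempts equals the marked weight delivered plus $\sum_{t\in\cI}\eta_t$. By~\eqref{eq:ideal}, and because each source has at most one pending request, that weight is at most $C\gamma(|\cI|+L)$. Azuma's inequality therefore gives the background ages exponential tails on the scale $L$. The same holds for marked ages, since a request waits for at most $M$ services. So this is a stationary schedule. A slot is marked with probability $O(\gamma)$.

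\proofstep{7}{The schedule follows the profile}
Call a run \emph{regular} if both of the following hold.
\begin{itemize}
\item For all intervals $\cI\subseteq[-L^2,L^2]$, the sums $\sum_{t\in\cI}\eta_t$ and $\sum_{t\in\cI}s_{I_t}\eta_t$ are at most $\sqrt{|\cI|}\log L$ in absolute value.
\item For all $c$ and $|t|\le L^2/2$, the quantities $\xi(t)$, $\phi_c(t)$, and $\sum_{j=1}^H\xi(t-j\tau_c)$ are at most $Y$ in absolute value.
\end{itemize}
By Azuma's inequality, the first condition fails with probability $O(L^{-10})$. Under it, any $CHL$ consecutive slots in this range contain $O(H\gamma L)$ marked attempts. The quantities in the second condition are martingale sums over that many slots. Their increments are bounded and vanish on background slots. Azuma's inequality, indexed by marked attempts, bounds each deviation probability by $2\exp(-c_0\log^2L)$. So a run is regular with probability $1-O(L^{-10})$. By the age tails, irregular runs contribute $O(1)$ to each term of~\eqref{eq:noise}.

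Consider a regular run within $[-L^2/4,L^2/4]$. No offset is clipped. Any $2L$ consecutive slots contain more than $n_0$ background slots, so all busy periods and background cycles are shorter than $2L$. By~\eqref{eq:ideal}, a busy period of length $b$ satisfies
\[
b\le\gamma(b+2Y)+CD^2+\sqrt b\log L,
\]
and hence $b\le C\gamma Y$. No request is discarded. Each is delivered within $C\gamma Y$ slots of its release, and thus within $2Y$ slots of its ideal slot.

Consequently, for $|\cI|\le2L$, the marked weight delivered in $\cI$ is $\gamma|\cI|+O(\gamma Y)$, and
\[
\sum_{t\in\cI}s_{I_t}=\int_\cI z+O(\sqrt L\log L).
\]
Average $(1-s_{I_t})\Sigma(t)$ over $0\le t<L^{3/4}$, where $\Sigma(t)$ varies by $O(L^{3/4})$, and then over the random shift. Using~\eqref{eq:profile}, we obtain
\begin{equation}
\label{eq:main}
\E\Sigma(0)-\E[s_{I_0}\Sigma(0)]=L\bar s(1-\bar s)-\Delta hw^2\bigl(\kappa N+O(1/K)\bigr)+O(L^{3/4}\log L).
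\end{equation}

\proofstep{8}{The residual is small}
Suppose that a regular run delivers a source of class $c\ge1$ in slot $0$, with ideal slot $t$. Then $|t|\le2Y$ and
\[
e_0=\phi_c(t)-\phi_c(t-\tau_c)+O(\gamma Y)
=\frac1{\mu_c}\Bigl[\xi(t-Y)-\frac1H\sum_{j=1}^H\xi(t-Y-j\tau_c)\Bigr]+O(\gamma Y).
\]
Since $|\xi(t-Y)-\xi(0)|\le C\sqrt Y\log L$, we get $e_0-\xi(0)/\mu_c=O(Y/H+\gamma Y)$.

Suppose instead that slot $0$ ends a background cycle $\cI$. Counting its slots gives
\[
|\cI|=n_0+\gamma|\cI|+\sum_{t\in\cI}\eta_t+O(\gamma Y),\qquad\text{so}\qquad
(1-\gamma)e_0=\sum_{t\in\cI}\eta_t+O(\gamma Y).
\]
In particular, $|e_0|\le C\sqrt L\log L$. The sum therefore differs from $\xi(0)$ by $O(L^{1/3})$. As $|\xi(0)|\le Y$, we get $e_0-\xi(0)=O(\gamma Y)$.

Marked slots have probability $O(\gamma)$, so the residual is at most
\[
C\bigl(\gamma Y^2/H^2+\gamma^2Y^2\bigr)\le C\gamma^{5/2}L\log^2L=CK^{5/2}\Delta w^2\log^2L=O(\Delta hw^2/K).
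\]
Together with $\E\xi(0)^2=O(L)$, this also shows $J=O(M)$. Lemma~\ref{lem:noise} and~\eqref{eq:main} now prove~\eqref{eq:satup}.

\proofstep{9}{The gap, with no perfect channel}
An unsatisfiable formula has $\mathrm{opt}\le N-1$. By~\eqref{eq:satlow} and~\eqref{eq:satup}, the two cases give values of $\lambda^\star$ on opposite sides of a computable interval of length
\[
\kappa\Delta hw^2/4=(\kappa h/4)L^{1-3/(k+1)}\ge5M^{1-\epsilon}.
\]
Finally, lower the background rate to $1-M^{-13}$, and take $T=M^6$. Under any policy, the law of the first $T$ slots changes by at most $TM^{-13}$ in total variation. Hence $\cost^\star(T)/T$ changes by at most $MT^2M^{-13}=1$. By Lemma~\ref{lem:jitter}, $\lambda^\star$ changes by $O(1)$, and a gap of $4M^{1-\epsilon}$ remains.

All integers in the construction are polynomial in $K$, so the reduction runs in polynomial time. Lemma~\ref{lem:transfer} gives the statement on regret.
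\end{proof}

\end{document}
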